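# Sharp Thresholds for Learning a Manifold from a Fixed Family of Incomplete Measurement Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

In many inverse problems the signal model must be learned from measurements alone, each taken through one of a few fixed, rank-deficient operators. Existing identification theorems for nonlinear models require generic operators, leave a gap between necessary and sufficient conditions, and give no sample bounds. We address all three points for signals on a smooth $k$-dimensional manifold in $\mathbb R^D$. For an arbitrary family of operators of rank above $k$, including masks and subsampled Fourier transforms, we show that one integer computed from their joint ranks decides whether manifolds in general position can be identified. When they can, the clean-data rate $(\log n/n)^{\beta/k}$ for $C^\beta$ manifolds is attained away from a closed set of zero volume. For $G$ generic operators with $m$ rows, identification among sets with no lower-dimensional part is guaranteed if and only if $G(m-k)>D-k$. The clean-data rate in Hausdorff distance is guaranteed if and only if $G(m-k)\ge D$.

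## 1 Introduction

Learned signal models are a standard tool for solving linear inverse problems, and they are usually trained on clean signals. In medical and scientific imaging, clean signals are often unavailable. The training set then consists of measurements $y=A_gx$, where each signal $x$ is seen once, through one of $G$ known operators with nontrivial kernels. Learning may still be possible if the signals lie on a low-dimensional set.

Tachella, Chen and Davies (2022, 2023) made this precise for a $k$-dimensional signal set in $\mathbb R^D$ and operators with $m$ rows. They showed that $Gm\ge D$ is necessary for identifying the set, and that $G(m-k)>D$ is sufficient for almost every choice of operators. However, the two conditions do not match. The sufficient condition also says nothing about masks or Fourier operators, which form a null set. Finally, the authors leave the number of samples open, a question raised again by Tachella and Davies (2026, Section 5.6). We therefore ask:

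> *Which fixed families of operators determine a low-dimensional signal model, and how many samples does it take to learn it?*

We answer this question for smooth manifolds. The central objects are *ghosts*: points outside the signal set that look like signals through every operator.

**Main Contributions.**

(i) **Identification for arbitrary operators.** We define an integer $\gamma$, the ghost dimension, from the ranks of the operators. Identification in general position is guaranteed among sets with no lower-dimensional part exactly when $\gamma<k$. It is guaranteed among all compact sets exactly when $\gamma<0$ (Theorem 1).

(ii) **Sample complexity.** If $\gamma<k$, the optimal rate for fully observed data is attained away from a closed set of zero volume. If $\gamma>k$, every estimator is polynomially slower (Theorems 2 and 3).

(iii) **Exact thresholds for generic operators.** In the setting of Tachella et al. we obtain three different thresholds (Theorem 4).

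| Goal | Guaranteed if and only if |
|---|---|
| Identification among all compact sets | $G(m-k)\ge D+1$ |
| Clean-data rate in Hausdorff distance | $G(m-k)\ge D$ |
| Identification among sets with no lower-dimensional part | $G(m-k)\ge D-k+1$ |

Sufficiency in the first row is due to Tachella et al.

### 1.1 Related Work

**Learning from incomplete measurements.** Bora et al. (2018) identify a distribution from infinitely many projections. The finite-operator theorem of Tachella et al. builds on the dimension counts of Sauer et al. (1991). It applies to every bounded set of box dimension $k$, so it covers rougher sets than our positive results do. It relies on the operators being drawn independently, whereas ours are fixed and arbitrary.

**Linear and algebraic models.** Pimentel-Alarcón et al. (2016) give conditions on masks that determine a generic subspace. For arbitrary operators, the linear problem is solved by the Dilworth truncation theorem of Lovász (1977) and its extension by Raz and Wigderson (2019). Our Lemma 3 recovers the case of that theorem that we need. Completion has also been studied for unions of subspaces (Eriksson et al., 2012) and algebraic varieties (Ongie et al., 2017). All of these models have finitely many parameters.

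**Manifold estimation.** From fully observed samples, the Hausdorff rate for $C^2$ manifolds is $(\log n/n)^{2/k}$ (Genovese et al., 2012; Kim and Zhou, 2015). Aamari and Levrard (2019) obtain $(\log n/n)^{\beta/k}$ for $C^\beta$ manifolds. We call this the *clean-data rate*. We know of no earlier rate for manifolds observed through a fixed finite family of incomplete operators.

## 2 Problem Formulation

Let $A_1,\dots,A_G$ be linear maps on $\mathbb R^D$ with row spaces $R_g$ and kernels $K_g$. For $S\subseteq[G]$, put
$$R_S=\sum_{g\in S}R_g,\qquad K_S=R_S^\perp,\qquad r(S)=\dim R_S .$$

**Assumption 1 (Operators).** We have $r([G])=D$ and $1\le k<r(\{g\})<D$ for every $g$.

The first condition is necessary, since otherwise some translation is invisible. The second is the usual regime of more than $k$ incomplete measurements per signal.

Unless stated otherwise, a *manifold* is a nonempty compact $C^\infty$ submanifold $M\subset\mathbb R^D$ of dimension $k$, without boundary and not necessarily connected. Its tangent space at $p$ is $T_p$. Following Tachella et al., we say that $M$ is *identified* within a class of sets if it is the only member $X$ with $A_gX=A_gM$ for all $g$.

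We consider two classes. One is all compact sets. The other is the *$k$-thick* sets: compact sets $X$ such that $X\cap\mathbb B(x,\rho)$ has positive $k$-dimensional Hausdorff measure for every $x\in X$ and $\rho>0$. These are the sets with no lower-dimensional part.

**The Ghost Dimension.** Every set consistent with the measurements lies in
$$\operatorname{Hull}(M)=\bigcap_{g}(M+K_g).$$
A *ghost* is a point of $\operatorname{Hull}(M)\setminus M$. Call a partition $\Pi$ of $[G]$ *proper* if $r(S)<D$ for every block $S$. Define
$$d(\Pi)=D-\sum_{S\in\Pi}\big(r(S)-k\big),\qquad \gamma=\max_{\Pi\text{ proper}}d(\Pi). \tag{1}$$

**Statistical Model.** Fix an integer $\beta\ge2$ and $L\ge1$. Let $\mathcal M$ consist of the nonempty compact sets $X\subset\mathbb B(0,L)$ with the following property. For each $p\in X$ there are a $k$-plane $T$ and a $C^\beta$ map $f:T\cap\mathbb B(0,1/L)\to T^\perp$ such that:

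- $f(0)=0$, $Df(0)=0$, and $\|D^jf\|\le L$ for $2\le j\le\beta$;
- $X$ coincides with $p+\operatorname{graph}f$ inside $\mathbb B(p,1/L)$.

Let $\mathcal P$ consist of the pairs $(X,\mu)$ where $X\in\mathcal M$ and $\mu$ is a probability measure on $X$ with $\mu(\mathbb B(p,\rho))\ge\rho^k/L$ for all $p\in X$ and $\rho\le1$. For each $g$ we observe
$$Y_g=\{A_gx_{g,1},\dots,A_gx_{g,n}\},$$
where all $Gn$ signals are independent draws from $\mu$.

For a compact window $W\subset\mathbb R^D$, the loss is
$$d_W(X,X')=\max\Big\{\sup_{x\in X\cap W}\operatorname{dist}(x,X'),\ \sup_{x\in X'\cap W}\operatorname{dist}(x,X)\Big\},$$
with $\sup\emptyset=0$. When $W$ contains both sets, this is the Hausdorff distance $d_H$. Our bounds are uniform over neighborhoods
$$\mathcal P_\varepsilon(M)=\{(X,\mu)\in\mathcal P: d_H(X,M)\le\varepsilon\}.$$
Throughout, $L\ge L_0(M,\beta)$, a constant fixed in Appendix A.1.

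### 2.1 Comparison with Subspace Learning

Consider the masks on $\mathbb R^3$ that keep coordinates $\{1,2\}$ and $\{2,3\}$. They identify a generic line. They need not identify a curve: if $p$ and $q$ lie on the curve and $p_2=q_2$, then $(p_1,p_2,q_3)$ is consistent with both views, and such points trace out ghost curves. Here $\gamma=k=1$. Adding the mask $\{1,3\}$ lowers $\gamma$ to $0$, and only countably many ghosts remain in general position.

Some general-position condition is unavoidable, by the classical switching construction of discrete tomography. Choose $v_g\in K_g$ with distinct subset sums, and translate a tiny $k$-sphere by each $\sum_{g\in I}v_g$. The union over even $|I|$ and the union over odd $|I|$ have the same measurements.

We use a mild condition. We fix an arbitrary manifold $M_0$ and consider $M=FM_0$ for almost every $F\in GL(D)$. Thus the manifold is only transformed linearly, and the operators are not perturbed.

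## 3 Algorithm

**Global Fit.** Set $h_n=2(3L\log n/n)^{1/k}$. Output any $\widehat M\in\mathcal M$ such that, for every $g$,
$$Y_g\subseteq A_g\widehat M\qquad\text{and}\qquad d_H(Y_g,A_g\widehat M)\le\|A_g\|h_n. \tag{2}$$
If there is none, output $\{0\}$. The estimator uses only the data, the operators and $(k,\beta,L)$. Our bounds hold for every choice of $\widehat M$. We do not claim that (2) can be solved efficiently.

**Local Refinement.** Suppose instead that we have a rough guess $x^0$ of a point of $M$, and compact estimates $\widehat Y_g$ of the sets $A_gM$. We alternate an exact minimization for each operator with one gradient step on the shared point:
$$z_g^t\in\operatorname*{argmin}_{z\in\widehat Y_g}\|A_gx^t-z\|,\qquad x^{t+1}=x^t-\eta\sum_gA_g^\top(A_gx^t-z_g^t). \tag{3}$$
Here $\eta=1/\sum_g\|A_g\|^2$. This is a nonlinear form of the minimization-descent scheme that Collins et al. (2021) analyze for subspaces. It is also related to averaged projections (Lewis et al., 2009).

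## 4 Identification and Sample Complexity

### 4.1 Identification

**Theorem 1.** *Let Assumption 1 hold. For every manifold $M_0$ and almost every $F\in GL(D)$, the manifold $M=FM_0$ satisfies the following.*

*(a) If $\gamma<k$, then $M$ is identified among $k$-thick sets. If $\gamma<0$, it is identified among all compact sets.*

*(b) If $\gamma>k$, there are manifolds $M'\ne M$, arbitrarily $C^\infty$-close to $M$, with $A_gM'=A_gM$ for all $g$.*

*Moreover, both conditions in (a) are sharp:*

*(c) If $\gamma\ge0$, there is a manifold $M_0$ such that, for all $F$ near the identity, the ghosts of $FM_0$ contain a closed $\gamma$-dimensional disc.*

In case (c), adding one ghost to the manifold gives another compact set of box dimension $k$ with the same measurements. If $\gamma\ge k$, adding a $k$-dimensional disc of ghosts gives another $k$-thick set.

**Shared calibration region.** Suppose that, in some basis, all operators observe the same $c$ coordinates, and the other coordinates are split among them into nonempty groups. This models interleaved Fourier sampling with a common calibration region. Then $d(\Pi)=k+(|\Pi|-1)(k-c)$, so $\gamma<k$ exactly when $c\ge k+1$.

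**Sliding windows.** Take the $D$ masks that each keep $k+1$ cyclically consecutive coordinates. A block with $r(S)<D$ has $r(S)\ge|S|+k$, with equality for singletons. Hence $\gamma=0$, and these masks identify manifolds in general position among $k$-thick sets.

**Checking the condition.** By (1) and Assumption 1, $\gamma<k$ is equivalent to
$$k<\min_{|\Pi|\ge2}\frac{\sum_{S\in\Pi}r(S)-D}{|\Pi|-1}.$$
The right side is the partition connectivity of the rank function. It can be computed in polynomial time by submodular minimization (see Chan et al., 2015).

### 4.2 Rates

**Definition 1.** For $p\in M$, let $\mathcal G_p$ be the set of $g$ such that $A_g$ is injective on $T_p$ and $A_gq\ne A_gp$ for all $q\in M\setminus\{p\}$. The point $p$ is *regular* if $\bigcap_{g\in\mathcal G_p}(T_p+K_g)=T_p$, where an empty intersection is $\mathbb R^D$. It is *blind* if $\bigcap_{g\in[G]}(T_p+K_g)\ne T_p$.

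At a blind point, some normal displacement looks tangential through every operator.

**Theorem 2.** *(a) If $\gamma<k$, then for every $M_0$ and almost every $F$, the regular points of $FM_0$ form an open subset of full volume.*

*(b) Let $M$ be identified among $k$-thick sets, and let every point of $W\cap M$ be regular. There are $\varepsilon,C,n_0>0$ such that, for all $n\ge n_0$ and all $(X,\mu)\in\mathcal P_\varepsilon(M)$,*
$$d_W(\widehat M,X)\le C\Big(\frac{\log n}{n}\Big)^{\beta/k}\quad\text{with probability at least }1-1/n. \tag{4}$$

Thus accuracy $\delta$ takes $O(\delta^{-k/\beta}\log(1/\delta))$ samples per operator. The next theorem shows that this is optimal, and that blind points must be excluded.

**Theorem 3.** *Let the interior of $W$ meet the manifold $M$, and let $\varepsilon>0$. In each case below there is $c>0$ such that, for all large $n$, every estimator $\widetilde M$ has $\Pr[d_W(\widetilde M,X)\ge c\,\delta_n]\ge1/4$ under some $(X,\mu)\in\mathcal P_\varepsilon(M)$.*

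*(a) Always, with $\delta_n=(\log n/n)^{\beta/k}$.*

*(b) If the interior of $W$ contains a blind point, with $\delta_n=n^{-(1-a)\beta/k}$, where $a=1/(6\beta+k+2)$.*

*(c) If $\gamma>k$ and $M=FM_0$, for almost every $F$, with $\delta_n=n^{-\beta/(k+2\beta-2)}$.*

We now specialize to generic operators. A property is *guaranteed* if, for every manifold $M$, it holds for almost every $(A_1,\dots,A_G)\in(\mathbb R^{m\times D})^G$.

**Theorem 4.** *Let $1\le k<m<D\le Gm$.*

*(a) Identification among all compact sets is guaranteed if and only if $G(m-k)>D$.*

*(b) Identification among $k$-thick sets is guaranteed if and only if $G(m-k)>D-k$.*

*(c) The bound (4) with $d_H$ in place of $d_W$ is guaranteed if $G(m-k)\ge D$. Otherwise there are a manifold and a nonempty open set of operator tuples for which Theorem 3(b) applies.*

**Identification does not imply the clean-data rate.** When $D-k<G(m-k)<D$, the manifold is identified, yet estimation in Hausdorff distance can be polynomially slower than with clean data.

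**Convergence of the refinement.** Near regular points, iteration (3) converges linearly.

**Proposition 1.** *Suppose every $A_g$ restricts to an embedding of $M$, and let $p$ be regular. There are $c,C>0$ such that, if $\|x^0-p\|\le c$ and $d_H(\widehat Y_g,A_gM)\le\delta\le c$ for all $g$, then*
$$\operatorname{dist}(x^t,M)\le(1-c)^t\operatorname{dist}(x^0,M)+C\delta\qquad\text{for all }t\le c/\delta .$$

Under this hypothesis each $A_gM$ is an embedded manifold and $Y_g$ is a fully observed sample from it. Any clean-data estimator can therefore supply $\widehat Y_g$.

## 5 Discussion

The ghost dimension gives an exact identification criterion for fixed operators. It also separates a regime with clean-data rates ($\gamma<k$) from a polynomially slower one ($\gamma>k$).

Several questions remain. Our measurements are noiseless, and the constants in Theorem 2 come from compactness and are not explicit. We do not claim that the exponents in Theorem 3(b) and (c) are sharp. Finally, identification here concerns the measurement sets, as in Tachella et al. When $\gamma\ge k$, the measurement densities may carry further information, and we do not rule out consistent estimation.

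## Appendix A. Proof of Main Results

### A.1 Preliminaries

Constants $c,C$ may depend on the operators, $M$, $W$, $\beta$ and $L$, but not on $n$. We write $P_E$ for the orthogonal projection onto $E$. We use two classical theorems.

- **Sard's theorem.** The critical values of a $C^\infty$ map between second-countable manifolds form a null set.
- **Rado's theorem (1942).** Subspaces $E_1,\dots,E_J$ contain linearly independent subspaces of dimensions $a_1,\dots,a_J$ if and only if $\sum_{j\in I}a_j\le\dim\sum_{j\in I}E_j$ for all $I\subseteq[J]$.

Near $p\in M$ we use the chart $\Gamma(t)=p+t+f(t)$, where $t\in T_p$, $f(t)\perp T_p$, $f(0)=0$ and $Df(0)=0$. A perturbation of $\Gamma$ is *admissible* if it is supported near $0$, has $C^\beta$ norm at most $1$, and has sufficiently small $C^1$ norm. By the inverse function theorem, there is $L_0(M,\beta)$ such that, for $L\ge L_0$, every admissible perturbation gives a member of $\mathcal P$. Its measure is the push-forward of the normalized volume of $M$.

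Finally, $\varphi$ is a fixed smooth function supported in the open unit ball of $\mathbb R^k$, with $\varphi(0)=1$.

### A.2 Auxiliary Lemmas

The first lemma is the main step. Its use of Sard's theorem to constrain linear dependencies, called stresses, resembles the argument of Connelly (2005) for generic global rigidity.

**Lemma 1.** *Let $E_1,\dots,E_J\subseteq\mathbb R^D$ be subspaces, and let $M_0$ be a smooth $k$-dimensional submanifold, not necessarily compact. For almost every $F\in GL(D)$, the set*
$$Z=\{(x,p_1,\dots,p_J): p_j\in FM_0\text{ distinct},\ x-p_j\perp E_j\text{ for all }j\}$$
*is cut out transversally. In particular, it is empty or a smooth manifold of dimension $D+Jk-\sum_j\dim E_j$.*

*Proof.* We first show the following. For any smooth map $\Phi:\mathcal Y\to\mathbb R^N$, there are finitely many submanifolds $\mathcal Y_i\subseteq\mathcal Y$ such that every zero $z$ of $\Phi$ lies in some $\mathcal Y_i$ with $T_z\mathcal Y_i\subseteq\ker d\Phi_z$.

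Use induction on $\dim\mathcal Y$. The manifold $\mathcal Y$ itself serves for the zeros with $d\Phi_z=0$, which settles dimension zero. Every other zero lies in one of the hypersurfaces $\{\Phi_l=0,\ d\Phi_l\ne0\}$, $l\in[N]$. Apply the induction hypothesis to the restriction of $\Phi$ to each of them.

Now let $\mathcal Y$ be the manifold of tuples $(F,x,q_1,\dots,q_J)$ with distinct $q_j\in M_0$, and put
$$\Phi(F,x,q)=\big(P_{E_j}(x-Fq_j)\big)_{j\le J}.$$
By Sard's theorem, almost every $F$ is a regular value of all the projections $\mathcal Y_i\to GL(D)$. Fix such an $F$ and a zero $(F,x,q)$. Every matrix $\dot F$ then lifts to a vector in $\ker d\Phi$. That is, there are $\dot x\in\mathbb R^D$ and $\dot q_j\in T_{q_j}M_0$ with
$$\dot x-\dot Fq_j-F\dot q_j\perp E_j\qquad\text{for all }j. \tag{5}$$

Call $(w_1,\dots,w_J)$ a *stress* if $w_j\in E_j\cap(FT_{q_j}M_0)^\perp$ and $\sum_jw_j=0$. The stresses form the cokernel of the derivative of $\Phi$ in $(x,q)$. It therefore suffices to show that every stress vanishes.

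Pair (5) with $w_j$ and sum over $j$. This gives $\sum_j\langle w_j,\dot Fq_j\rangle=0$ for every $\dot F$, so
$$\sum_jw_jq_j^\top=0 .$$
Choose $\ell$ so that the numbers $\lambda_j=\langle\ell,q_j\rangle$ are distinct. Then $\sum_j\lambda_jw_j=0$, so $(\lambda_jw_j)_j$ is again a stress. Iterating gives $\sum_j\lambda_j^sw_j=0$ for all $s\ge0$. The Vandermonde matrix is invertible, so every $w_j=0$. ∎

**Lemma 2.** *Let $M_0$ be as in Lemma 1. For almost every $F$, with $M=FM_0$:*

*(a) the ghosts of $M$ have Hausdorff dimension at most $\gamma$, and there are none if $\gamma<0$;*

*(b) for each $g$, the points $p\in M$ with $A_gp=A_gq$ for some other $q\in M$ have zero volume.*

*Proof.* (a) Let $x$ be a ghost. Choose $p_g\in M$ with $A_gp_g=A_gx$, and let $\Pi$ group the indices that have the same $p_g$. This gives distinct points $p_S$ with $x-p_S\perp R_S$. No block has rank $D$, because $x\notin M$. Hence $\Pi$ is proper, and $x$ lies in the projection of the set $Z$ of Lemma 1 for $(R_S)_{S\in\Pi}$. That set is empty or has dimension $d(\Pi)\le\gamma$. There are finitely many partitions, so (a) follows.

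(b) Apply Lemma 1 with $E_1=\mathbb R^D$ and $E_2=R_g$. The pairs $(p,q)$ form a set that is empty or a manifold of dimension $2k-r(\{g\})<k$. ∎

Call a $k$-plane $T$ *generic* if every $A_g$ is injective on $T$ and $\dim\operatorname{Hull}(T)=\max(k,\gamma)$.

**Lemma 3.** *For every manifold $M_0$ and almost every $F$, the tangent plane at almost every point of $FM_0$ is generic.*

*Proof.* By Fubini's theorem it suffices to show, for a fixed plane $T_0$, that $T=FT_0$ is generic for almost every $F$. Injectivity holds almost everywhere because each rank exceeds $k$.

The subspace $\operatorname{Hull}(T)$ contains $T$. It also contains $\bigcap_{S\in\Pi}(T+K_S)$, which has dimension at least $d(\Pi)$. So its dimension is at least $\max(k,\gamma)$. If it were larger, $\operatorname{Hull}(T)\setminus T$ would be nonempty of dimension greater than $\gamma$. This contradicts Lemma 2(a) for $M_0=T_0$. ∎

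**Lemma 4.** *Let $\gamma>k$, and let $T_p$ be generic. There is a smooth map $\Theta(t,s)$, defined near $(0,0)\in T_p\times\mathbb R$, with $\Theta(t,0)=\Gamma(t)$ and $\partial_s\Theta(0,0)\notin T_p$, that has the following property. If $\rho$ and $s/\rho$ are small, then*
$$\Gamma_{\rho,s}(t)=\Theta\big(t,s\varphi(t/\rho)\big)\quad\text{satisfies}\quad A_g\Gamma_{\rho,s}=A_g\Gamma\circ\Psi_g\quad\text{for all }g .$$
*Here $\Psi_g$ is a diffeomorphism that fixes every point outside $\mathbb B(0,\rho)$, and $\|D\Psi_g-I\|\le Cs/\rho$.*

*Proof.* Let $V\subset M$ be a neighborhood of $p$ that every $A_g$ embeds, and let $\Pi$ attain $\gamma$. For each $S\in\Pi$, the set $V+K_S$ is a submanifold of codimension $r(S)-k$, with tangent space $T_p+K_S$ at $p$.

The intersection of these tangent spaces has dimension at least $d(\Pi)=\gamma$. It lies in $\operatorname{Hull}(T_p)$, which has dimension $\gamma$. Hence the submanifolds meet transversally at $p$. Near $p$ their intersection is a manifold of dimension $\gamma>k$ that contains $V$. Choose $\Theta$ with values in this manifold.

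Then $A_g\Theta$ takes values in $A_gV$. So $\theta_g=(A_g\Gamma)^{-1}\circ A_g\Theta$ is smooth and $\theta_g(t,0)=t$. The map $\Psi_g(t)=\theta_g(t,s\varphi(t/\rho))$ is a compactly supported perturbation of the identity, of size $O(s/\rho)$ in $C^1$. It is therefore a diffeomorphism. ∎

**Lemma 5.** *Let $X_j\in\mathcal M$ converge to a compact set $X$ in Hausdorff distance. Then $X$ is $k$-thick.*

*Suppose further that $X$ is a manifold and $p\in X$. Then, for large $j$, the set $X_j$ is a graph $\{p+t+f_j(t)\}$ over $T_p$ in a fixed neighborhood of $p$. The $f_j$ are bounded in $C^\beta$, and $f_j(t_j)\to0$ and $Df_j(t_j)\to0$ whenever $t_j\to0$.*

*Proof.* Take $p\in X$ and $p_j\in X_j$ with $p_j\to p$. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which the tangent planes at $p_j$ converge and the charts converge in $C^1$. The limit is a $k$-dimensional graph through $p$, which lies in $X$ near $p$. So $X$ is $k$-thick.

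If $X$ is a manifold, the limit plane must be $T_p$. The tangent planes therefore converge to $T_p$ along the whole sequence. The inverse function theorem rewrites the charts as graphs over $T_p$ with uniform $C^\beta$ bounds. The last claim follows from the convergence of the planes and the bound on second derivatives. ∎

### A.3 Main Results

**Proof of Theorem 1.** (a) Suppose $A_gX=A_gM$ for all $g$. Then $X\subseteq\operatorname{Hull}(M)$. If $\gamma<0$, Lemma 2(a) gives $X\subseteq M$.

If $\gamma<k$ and $X$ is $k$-thick, the same inclusion holds. Otherwise, since $M$ is closed, a neighborhood in $X$ of a point of $X\setminus M$ would consist of ghosts and have positive $k$-dimensional measure. This contradicts Lemma 2(a).

For the reverse inclusion, Lemma 2(b) shows that the points $p\in M$ that are the only preimage of $A_1p$ in $M$ are dense. Each of them belongs to $X$, because $A_1p\in A_1X$ and $X\subseteq M$. Since $X$ is closed, $X=M$.

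(b) By Lemma 3 some $T_p$ is generic. Replace $\Gamma$ by $\Gamma_{\rho,s}$ from Lemma 4, with $\rho$ fixed and $s\downarrow0$. The measurement sets do not change, and $\Theta(0,s)\notin M$.

(c) Let the proper partition $\Pi$ attain $\gamma\ge0$. For every nonempty subfamily $I\subseteq\Pi$ with union $U$, we claim that
$$\sum_{S\in I}\big(r(S)-k\big)\le r(U).$$
If $r(U)<D$, merging $I$ gives another proper partition, so maximality bounds the sum by $r(U)-k$. If $r(U)=D$, the sum is at most $D-\gamma\le D$.

By Rado's theorem there are independent subspaces $E_S\subset R_S$ of dimension $r(S)-k$. Let $T_S$ be the orthogonal complement of $E_S$ in $R_S$, which is a $k$-plane. Choose distinct nonzero points $p_S\in K_S$. Let $M_0$ be a disjoint union of small $k$-spheres that avoid the origin, one through each $p_S$ with tangent plane $T_S$.

Let $V_S$ be a small neighborhood of $p_S$ in $M_0$. The submanifolds $V_S+K_S$ pass through $0$, where their normal spaces are the $E_S$. They therefore meet transversally, in a manifold of dimension $\gamma$ whose points near $0$ are ghosts. Transversal intersections persist under small perturbations, so the same holds for $FM_0$ when $F$ is near the identity. ∎

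**Proof of Theorem 2.** (a) By Lemmas 2(b) and 3, almost every $p$ has $\mathcal G_p=[G]$ and $\operatorname{Hull}(T_p)=T_p$. Such points are regular.

For openness, let $g\in\mathcal G_p$. Then $A_g$ embeds a neighborhood of $p$, and the image of the rest of $M$ stays away from $A_gp$. So $\mathcal G_p\subseteq\mathcal G_q$ for $q$ near $p$. Regularity of $p$ says that the map
$$u\mapsto\big(P_{(A_gT_q)^\perp}A_gu\big)_{g\in\mathcal G_p}$$
is injective on $T_q^\perp$ at $q=p$. This is an open condition on $q$.

(b) *Step 1: the samples are dense.* Write $h=h_n$. A maximal $(h/2)$-separated subset of $X$ has at most $L(4/h)^k$ points. The ball of radius $h/2$ around one of them misses the $n$ signals of a given operator with probability at most $\exp(-n(h/2)^k/L)=n^{-3}$.

For large $n$, with probability at least $1-1/n$, the signals of each operator are therefore $h$-dense in $X$. On this event $X$ satisfies (2), so $\widehat M$ does too. The rest of the proof is deterministic.

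Suppose that no $\varepsilon,C,n_0$ work on this event. Then there are $h_j\to0$, sets $X_j\in\mathcal M$ converging to $M$, $h_j$-dense signals, and solutions $\widehat M_j$ of (2), such that
$$d_W(\widehat M_j,X_j)/h_j^\beta\to\infty. \tag{6}$$

*Step 2: the estimates converge.* By (2), $A_g\widehat M_j\to A_gM$ for every $g$. By Lemma 5, every Hausdorff limit point of $(\widehat M_j)$ is $k$-thick. Such a limit equals $M$ because $M$ is identified. The nonempty compact subsets of a closed ball form a compact space, so $\widehat M_j\to M$.

*Step 3: rescaling the error.* Pass to a subsequence along which the points of $W$ that attain the distance in (6) converge to some $p$. Then $p\in W\cap M$ is regular. Put $T=T_p$.

By Lemma 5, near $p$ the sets $X_j$ and $\widehat M_j$ are graphs of maps $f_j$ and $\hat f_j$ over $T$. Let $e_j=\hat f_j-f_j$. There are $t_j\to0$ with $\|e_j(t_j)\|/h_j^\beta\to\infty$. Define
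$$a_j=\max_{0\le i<\beta}h_j^i\,\|D^ie_j(t_j)\|,$$
so that $h_j^\beta/a_j\to0$. By Taylor's theorem, along a further subsequence,
$$e_j(t_j+h_js)/a_j\to Q(s)$$
locally uniformly in $s$, where $Q:T\to T^\perp$ is a nonzero polynomial.

*Step 4: eliminating the tangential coordinates.* Fix $g\in\mathcal G_p$ and $s_0\in T$. By density, some signal $x_j$ of operator $g$ lies above a point $u_j=t_j+h_js_j$ with $\|s_j-s_0\|\le1$. By (2), there is $\hat x_j\in\widehat M_j$ with $A_g\hat x_j=A_gx_j$.

Every limit point of $(\hat x_j)$ lies in $M$ and has image $A_gp$. Since $g\in\mathcal G_p$, we get $\hat x_j\to p$. So $\hat x_j$ lies above $u_j+\tau_j$ for some $\tau_j\to0$, and
$$A_g\big(\tau_j+\hat f_j(u_j+\tau_j)-\hat f_j(u_j)+e_j(u_j)\big)=0 .$$
By Lemma 5, $\hat f_j(u_j+\tau_j)-\hat f_j(u_j)=o(\|\tau_j\|)$. Since $A_g$ is injective on $T$, it follows that $\|\tau_j\|=O(\|e_j(u_j)\|)=O(a_j)$. Divide by $a_j$ and take a subsequential limit. We obtain a point $s$ with $\|s-s_0\|\le1$ and $A_gQ(s)\in A_gT$.

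*Step 5: the contradiction.* We have shown that the polynomial $P_{(A_gT)^\perp}A_gQ$ has a zero in every closed unit ball. It must vanish identically. Otherwise its leading homogeneous part would be nonzero at some $s_*$, and it would have no zero in $\mathbb B(\lambda s_*,1)$ for large $\lambda$.

Thus $Q(s)\in T+K_g$ for all $s$ and all $g\in\mathcal G_p$. Regularity gives $Q(s)\in T\cap T^\perp=\{0\}$, contradicting $Q\ne0$. ∎

### A.4 Lower Bounds

**Proof of Theorem 3.** We perturb the chart at a point $p\in M$ interior to $W$. Each signal is the image of a *latent point* drawn from the normalized volume of $M$. For large $n$, all admissible perturbations below lie in $\mathcal P_\varepsilon(M)$.

We reduce estimation to testing. Suppose that one hypothesis contains a point near $p$ at distance $\delta$ from the other hypothesis. Then an estimate with $d_W$-error below $\delta/4$ tells the two apart.

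(a) We use the empty-cell argument of Kim and Zhou (2015). Let $h=c(\log n/n)^{1/k}$. Choose $J\asymp h^{-k}$ disjoint balls of radius $h$ in a small fixed neighborhood of $0\in T_p$, with centers $t_l$. For small $c$, each has mass at most $\log n/(4Gn)$. Add to $\Gamma$ the admissible perturbation
$$c'h^\beta\sum_l\sigma_l\,\varphi\big((t-t_l)/h\big)\,v,$$
where $v\perp T_p$ is a unit vector and the $\sigma_l$ are independent uniform signs.

The number of balls with no latent point has mean at least $Jn^{-1/2}\to\infty$. Its variance is at most its mean, since the indicators are negatively correlated. So an empty ball exists with probability $1-o(1)$.

Given all latent points and all other signs, the sign of the first empty ball is uniform and does not affect the data. Its two values are separated by $\Omega(h^\beta)$. This proves (a).

(b) Let $p$ be blind. There are a unit vector $v\perp T_p$ and vectors $c_g\in T_p$ with $A_gv=A_gc_g$ for all $g$. We hide a bump in direction $v$ under fine random ripples. Using a rough random function to imitate noise is a known device in nonparametric variance estimation (see Shen et al., 2020).

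Set
$$h=n^{-1/k},\qquad\rho=h^{1-a},\qquad b=h^{1+2a},\qquad\sigma=b^\beta/\log n .$$
Choose a smooth compactly supported $\psi$ with $\sum_{l\in\mathbb Z^k}\psi(\cdot-l)^2=1$. Let
$$\xi(t)=\sum_{l}\psi(t/b-l)\,\xi_l,\qquad \xi_l\sim\mathcal N(0,I_D)\text{ independently}.$$
Let $\chi$ be smooth, equal to $1$ on $\mathbb B(0,1)$, and supported in $\mathbb B(0,2)$. For $\theta\in\{0,1\}$, define
$$\Gamma_\theta(t)=\Gamma(t)+\theta c\rho^\beta\varphi(t/\rho)\,v+\sigma\chi(t/\rho)\,\xi(t).$$

With probability $1-o(1)$, all relevant $\xi_l$ have norm $O(\sqrt{\log n})$. The ripple then has $C^\beta$ norm $o(1)$ and height $o(\rho^\beta)$. For small $c$, both perturbations are admissible, and the two hypotheses are separated by $\Omega(\rho^\beta)$ whatever the ripples are. It remains to show that the laws of the data, averaged over $\xi$, differ by $o(1)$ in total variation.

The probability that two latent points in $\mathbb B(0,2\rho)$ are within $Cb$ of each other is $O(n^2\rho^kb^k)=O(h^{ka})$. If no two are, the values of $\xi$ at these points are independent $\mathcal N(0,I_D)$ vectors. At a cost of $o(1)$, we may therefore give each signal its own independent ripple.

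For a signal of operator $g$ with latent point $t$, reveal also
$$s=t+\theta c\rho^\beta\varphi(t/\rho)\,c_g .$$
The map $t\mapsto s$ is a diffeomorphism that fixes every point outside $\mathbb B(0,\rho)$. Its Jacobian is $1+O(\rho^{\beta-1})$. So the two laws of $s$ have KL divergence $O(\rho^{k+2\beta-2})$.

Since $A_gv=A_gc_g$ and $\|Df\|\le C\rho$ on $\mathbb B(0,\rho)$,
$$A_g\big(\Gamma(t)+\theta c\rho^\beta\varphi(t/\rho)v\big)=A_g\Gamma(s)+O(\rho^{\beta+1}).$$
Given $s\in\mathbb B(0,\rho)$, the measurement is Gaussian with covariance $\sigma^2A_gA_g^\top$ under both hypotheses. The two means differ by a vector of length $O(\rho^{\beta+1})$ in the range of $A_g$. For all other latent points the conditional laws agree. The total KL divergence is thus at most
$$Cn\rho^k\Big(\rho^{2\beta-2}+\frac{\rho^{2\beta+2}}{\sigma^2}\Big)\le Ch^{2-(k+2)a}+Ch^{2-(6\beta+k+2)a}\log^2n=o(1).$$
Pinsker's inequality proves (b), since $\rho^\beta=n^{-(1-a)\beta/k}$.

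(c) By Lemma 3 we may take $T_p$ generic. Compare $\Gamma$ with $\Gamma_{\rho,s}$ from Lemma 4, where $s=c\rho^\beta$. The perturbation is admissible for small $c$, and the separation is $\Omega(\rho^\beta)$.

Operator $g$ observes $A_g\Gamma(t)$ under one hypothesis and $A_g\Gamma(\Psi_g(t))$ under the other. The KL divergence per sample is at most that between the laws of $\Psi_g(t)$ and $t$, which is $O(\rho^{k+2\beta-2})$. Take $\rho=c'n^{-1/(k+2\beta-2)}$ with $c'$ small. The total variation distance is then at most $1/4$, which proves (c). ∎

### A.5 Generic Operators

**Proof of Theorem 4.** Almost every tuple has $r(S)=\min(m|S|,D)$ for all $S$. A proper partition then has $d(\Pi)=D-Gm+k|\Pi|$. The singletons maximize this, so
$$\gamma=D-G(m-k).$$

*Parts (a) and (b).* The proof of Theorem 1(a) uses only finitely many transversality conclusions of Lemma 1. These hold for $((A_g),FM)$ if and only if they hold for $((A_gF),M)$. Let $\mathcal B$ be the Borel set of tuples with the above ranks for which they fail at $M$.

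By Lemma 1, for almost every tuple the set $\{F:(A_gF)\in\mathcal B\}$ is null. By Fubini's theorem, the set $\{(A_g):(A_gF)\in\mathcal B\}$ is null for some $F$. Hence $\mathcal B$ is null, which gives sufficiency.

For necessity, apply the construction in Theorem 1(c) to one such tuple, using the partition into singletons. The transversal intersection persists when the operators are perturbed. So identification fails on an open set of tuples.

*Part (c), sufficiency.* Let $G(m-k)\ge D$. By part (b) and Theorem 2(b), it suffices to show that every point is regular for almost every tuple.

If $p$ is not regular, there is a unit vector $v\perp T_p$ that lies in $T_p+K_g$ for all $g\in\mathcal G_p$. Every $A_g$ then kills a nonzero vector $z_g$ of one of two types:

- a unit vector in $T_p+\mathbb Rv$;
- a difference $q-p$ with $q\in M\setminus\{p\}$.

The pair $(p,v)$ ranges over a manifold of dimension $D-1$. Given this pair, each $z_g$ has $k$ parameters, and $A_gz_g=0$ imposes $m$ independent linear conditions on $A_g$. The exceptional tuples therefore lie in finitely many smooth images of manifolds of dimension
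$$(D-1)+Gk+G(mD-m)<GmD .$$
They form a null set.

*Part (c), necessity.* Suppose first that $G(m-k)<D-k$. Each $T_p+K_g$ has codimension $m-k$ whenever $A_g$ is injective on $T_p$. So any fixed $p$ is blind for an open set of tuples.

Now let $D-k\le G(m-k)\le D-1$. Write points as $(t,u)\in\mathbb R^k\times\mathbb R^{D-k}$. Fix a unit vector $v\in\mathbb R^{D-k}$ and surjections $N_g:\mathbb R^{D-k}\to\mathbb R^{m-k}$ with $\bigcap_g\ker N_g=\mathbb Rv$. The space
$$\Sigma=\Big\{(w_g):\sum_gN_g^\top w_g=0\Big\}$$
has dimension $G(m-k)-(D-k-1)\le k$. Its unit sphere thus has dimension less than $k$. We make two choices.

First, choose $c_1,\dots,c_G\in\mathbb R^k$ such that $\Lambda_w=\sum_gN_g^\top w_gc_g^\top$ is nonzero for every unit $w\in\Sigma$. This is possible because each $w$ excludes a subspace of codimension at least $k$.

Second, choose a symmetric bilinear map $B:\mathbb R^k\times\mathbb R^k\to\mathbb R^{D-k}$, with coordinate matrices $B^i$, such that
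$$\sum_iB^i\Lambda_w^\top e_i\ne0\qquad\text{for every unit }w\in\Sigma. \tag{7}$$
Here the $e_i$ are the standard basis vectors. Some row of $\Lambda_w$ is nonzero, so the left side of (7) is a linear function of $B$ onto $\mathbb R^k$. Each $w$ again excludes codimension $k$, so such a $B$ exists.

Let $M$ contain the graph $\Gamma(t)=(t,\tfrac12B(t,t))$ near $t=0$, and let
$$A_g(t,u)=\big(t+\langle v,u\rangle c_g,\ N_gu\big).$$
Consider the following equations in the unknowns $(t,u,a_1,\dots,a_G)$:
$$A_g\big((0,u)-D\Gamma(t)a_g\big)=0,\qquad g\in[G]. \tag{8}$$
They hold at $(0,v,c_1,\dots,c_G)$. We claim that their derivative is onto there.

Varying $a_g$ moves the first $k$ coordinates of the $g$-th equation freely, and moves nothing else. The remaining coordinates have derivative $N_g\dot u-N_gB(\dot t,c_g)$. A vector $(w_g)$ orthogonal to all of these lies in $\Sigma$ and makes the left side of (7) vanish. It is therefore zero, which proves the claim.

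By the implicit function theorem, (8) has a solution with $u\ne0$ for all nearby tuples. Since $(0,u)$ is not tangent to the graph, the point $\Gamma(t)$ is blind. ∎

### A.6 Local Refinement

**Proof of Proposition 1.** As in Collins et al. (2021), exact minimization reduces the gradient step to a linear contraction of the error, plus a small remainder.

Let $x$ be near $p$, let $q$ be its nearest point in $M$, and put $u=x-q$ and $d=\|u\|$. Define
$$Q_g=P_{(A_gT_q)^\perp},\qquad H_q=\sum_gA_g^\top Q_gA_g .$$
Then $0\preceq\eta H_q\preceq I$ and $\ker H_q=\operatorname{Hull}(T_q)$. By regularity and continuity, this kernel is $T_q$ for $q$ near $p$. Since $u\perp T_q$, there is $c_0>0$ with $\|(I-\eta H_q)u\|\le(1-3c_0)d$.

Let $\zeta_g=A_gx-z_g$ be the residual in (3), and put $\alpha_g=\|Q_gA_gu\|$ and $\delta'=\delta+C(d+\delta)^2$. The point $z_g$ is within $C(d+\delta)$ of $A_gq$, so it is within $\delta'$ of the plane $A_gq+A_gT_q$. Conversely, the projection of $A_gx$ onto this plane is within $\delta'$ of $\widehat Y_g$. Hence
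$$\|Q_g\zeta_g-Q_gA_gu\|\le\delta',\qquad\|\zeta_g\|\le\alpha_g+\delta'.$$
By Pythagoras' theorem, $\|(I-Q_g)\zeta_g\|^2\le4\delta'(\alpha_g+\delta')$. The next iterate therefore satisfies
$$x^+-q=(I-\eta H_q)u+O\big(\sqrt{\delta'(d+\delta')}\big).$$
For small $d$ and $\delta$, this gives
$$\operatorname{dist}(x^+,M)\le(1-2c_0)d+C\delta'\le(1-c_0)d+C\delta .$$

Each step has length $O(d+\delta)$. By induction, the first $t$ steps move the iterate by $O(\|x^0-p\|+t\delta)$. For small $c$, the iterates thus stay near $p$ while $t\le c/\delta$. Unrolling the recursion completes the proof. ∎

### A.7 Proof Challenges

*(i) Little randomness is available.* With independent generic operators, the equations that define a ghost can be perturbed one at a time. Here the operators are fixed. A single linear map also cannot move the points $p_S$ independently, because it preserves their affine dependencies. Lemma 1 avoids this obstacle by showing that the stresses are closed under multiplication by $\langle\ell,q_j\rangle$.

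*(ii) No signal is seen twice.* Different operators constrain the error at different locations, so their constraints cannot be combined point by point. After rescaling, the error becomes a polynomial. The constraint from each operator then holds everywhere, and the constraints can be intersected.
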